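# Embedding dimension and metric recovery on closed manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Log co-occurrences of a random walk on a manifold approximate squared geodesic distances, and word embeddings fit them by inner products plus biases. We determine how many coordinates such a fit needs to reach accuracy $\delta$ on a fixed smooth closed manifold of dimension $d\ge2$. First, uniform accuracy requires at least order $\delta^{-2/3}$ coordinates on every such manifold, and rectangular flat tori attain this bound. Second, under a twist condition on the cut locus, root mean square accuracy requires exactly order $\delta^{-2d/3}$ coordinates. Uniform accuracy then requires order $\delta^{-4/3}$ for $d=2$ and, up to logarithms, $\delta^{-(d-1)}$ for $d\ge3$. No closed manifold has larger exponents, and the twist condition is necessary for the mean square rate. Third, the condition holds for an open dense set of metrics in every conformal class. For these metrics and $d\ge3$, the mean squared distance between SVD word vectors diverges as coordinates are added.

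## 1 Introduction

Word embeddings compress a large table of co-occurrence statistics into short vectors, and the standard algorithms can be read as low rank factorizations of the logarithm of that table [2, 3]. Hashimoto, Alvarez-Melis and Jaakkola [1] explain this through metric recovery. For a Gaussian walk in $\mathbb R^d$, log co-occurrences are squared distances up to scale and biases, so $d$ coordinates fit them exactly. For walks on manifolds, they obtain squared geodesic distances in the limit [1, Corollary 5] and propose embedding these in the same way. Their analysis leaves open how many coordinates the manifold case needs.

Earlier work addresses analytic kernels and symmetric spaces. Udell and Townsend [4] showed that $n\times n$ matrices from suitably analytic latent variable models have entrywise approximations of rank $O(\delta^{-2}\log n)$. The spectrum of the squared distance kernel has been studied on circles, spheres and their products [5, 6, 7]. Closest to our work, Ma and Stepanov [8] computed its asymptotics on certain symmetric spaces and found that it is not trace class on real projective spaces of odd dimension greater than one. For the linear kinks of ReLU functions, Siegel and Xu [9] found the $L^2$ width exponent $3/(2d)$, which reappears below.

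We treat general closed manifolds and all $L^p$ errors with $2\le p\le\infty$, including the uniform error used in [1]. First, we find the best and worst exponents that a manifold can have for uniform error. Second, we identify a property of the cut locus that forces the worst exponents, and characterizes the worst rate for $p=2$. Third, we show that this property is generic. The lower bounds allow separate word and context vectors and apply to every training objective and corpus size. Complete proofs are in the supplement.

## 2 Word vectors and the cut locus

Let $(M,G)$ be a smooth, closed, connected Riemannian manifold of dimension $d$, with distance $\rho$. Words are distributed according to a probability measure $\nu$ with smooth positive density. Constants $c,C>0$ may depend on $M,G,\nu,p$, and all bounds are for sufficiently small $\delta$.

**Definition 1** (Embedding dimension). *A $D$-dimensional score is a function*
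$$B(x,y)=a(x)+b(y)-2\langle u(x),v(y)\rangle,$$
*with measurable word and context vectors $u,v:M\to\mathbb R^D$ and biases $a,b$. Let $D_p(\delta)$ be the least $D$ for which some score has $\|B-\rho^2\|_{L^p(\nu\otimes\nu)}\le\delta$. For $p=\infty$ we take the supremum over all pairs.*

A score has rank at most $D+2$. What obstructs low rank is that $\rho^2$ has kinks where the shortest path switches from one route to another.

Call $(x,y)$ a *cleave pair* if exactly two minimizing geodesics join $x$ to $y$ and the points are conjugate along neither. Near such a pair, both geodesics continue smoothly with lengths $\rho_1,\rho_2$, and by compactness there are no other minimizers. Thus
$$\rho^2=S-|\phi|,\qquad S=\tfrac12(\rho_1^2+\rho_2^2),\qquad \phi=\tfrac12(\rho_1^2-\rho_2^2).\tag{1}$$
The geodesics have distinct velocities at both ends, so $\phi_x$ and $\phi_y$ are nonzero. The cleave pairs therefore form a hypersurface $\Sigma$, given locally by $\phi=0$.

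**Definition 2** (Twist). *A cleave pair is twisted if, at that pair,*
$$\det\begin{pmatrix}\phi_{xy}&\phi_x\\ \phi_y^{T}&\phi\end{pmatrix}\ne0.\tag{2}$$
*The manifold is twisted if it has at least one twisted pair.*

This is the rotational curvature condition of Phong and Stein [10], applied to the cut locus. Since $\phi=0$ at the pair, it has two equivalent forms:

- The bilinear form $\phi_{xy}$ is nondegenerate on $\ker\phi_x\times\ker\phi_y$.
- The map $\Gamma(x,y)=(y,\phi_y/|\phi_y|)$ on $\Sigma$ has invertible differential.

The second form says that moving $x$ can tilt its cut locus at $y$ in every direction.

## 3 The dimension needed for metric recovery

For $2\le p\le\infty$, define
$$\beta_p=\max\Big\{\frac{2d}3,\ d-1-\frac{d-3}{p+1}\Big\},\qquad
L_p(\delta)=\begin{cases}\log^4(1/\delta)&d=3,\ p>2,\\ \log(1/\delta)&d\ge4,\ p=\infty,\\ 1&\text{otherwise.}\end{cases}$$
In particular, $\beta_2=2d/3$ and $\beta_\infty=\max\{2d/3,d-1\}$.

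### 3.1 Bounds for every manifold

**Theorem 3** (Universal bounds). *On every closed manifold, for $2\le p\le\infty$,*
$$D_p(\delta)\le C\delta^{-\beta_p}L_p(\delta)\qquad\text{and}\qquad D_\infty(\delta)\ge c\,\delta^{-2/3}.$$
*On a rectangular flat torus of any dimension, $D_\infty(\delta)\asymp\delta^{-2/3}$.*

The upper bound splits $\rho^2$ into dyadic scales and compresses each one (Section S1). The lower bound uses the fact that every point is joined to a farthest point by at least two shortest paths (Lemma S2.1).

### 3.2 Twisted manifolds

**Theorem 4** (Sharp exponents). *Let $d\ge2$. If $M$ is twisted, then for $2\le p\le\infty$,*
$$c\,\delta^{-\beta_p}\le D_p(\delta)\le C\delta^{-\beta_p}L_p(\delta).$$
*If $M$ is not twisted, then $D_2(\delta)=o(\delta^{-2d/3})$.*

*Proof sketch.* A second difference of step $h$ does not increase rank, and it turns the kink into a ridge of height and width $h$. Twist supplies a test kernel that correlates with this ridge but has very small operator norm. Any good approximation must then have many singular values (Lemma S2.2). Without twist, the tangent planes of the cut loci form a null set, and a small dictionary of kinks suffices (Section S3). □

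### 3.3 Twist is generic

**Theorem 5** (Genericity). *Let $(M,G)$ be closed with $d\ge2$. The functions $\psi$ for which $(M,e^{2\psi}G)$ is twisted form an open dense subset of $C^\infty(M)$.*

*Proof sketch.* We add negative curvature along one of two competing geodesics. The twist determinant is analytic in the amount added and has a nonzero limit at infinity. Arbitrarily small amounts therefore make it nonzero (Section S4). □

Conformal changes arise directly in [1]. For a $k$-nearest neighbor graph sampled from a density $w$, the local scale $\bar\sigma$ is proportional to $w^{-1/d}$. The intrinsic metric of the limiting diffusion is $\bar\sigma^{-2}G\propto w^{2/d}G$. By Theorem 5, this metric is twisted for an open dense set of smooth positive densities.

## 4 Consequences for embeddings of Markov processes

**Finite vocabularies:** Corollary 5 of [1] concludes that a rescaled, bias-corrected log co-occurrence matrix is uniformly close to $\rho^2$. Our lower bounds pass to any matrix with that property.

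**Corollary 6** (Finite vocabularies). *Let $M$ be twisted, $d\ge2$, and let $|A_{ij}-\rho(x_i,x_j)^2|\le\delta$ for all $i,j\le n$.*

1. *If $\{x_i\}$ is $\delta$-dense, a score fitting every entry of $A$ within $\delta$ has $D\ge c\delta^{-\beta_\infty}$.*
2. *If the empirical measure is within 2-Wasserstein distance $\delta$ of $\nu$, a score fitting $A$ with root mean square error $\delta$ has $D\ge c\delta^{-2d/3}$.*

An i.i.d. vocabulary is $C(\log n/n)^{1/d}$-dense with probability tending to one. On a twisted manifold with $d\ge3$, matching all squared distances to this resolution therefore needs $D\ge c(n/\log n)^{1-1/d}$.

**Finite windows:** Let $q_t$ be the kernel of $e^{t\Delta}$. Up to a constant, $\log q_t$ is the pointwise mutual information of Brownian motion at lag $t$.

**Corollary 7** (Log heat kernel). *Let $M$ be twisted, $d\ge2$, and fix $\varepsilon>0$ and $2\le p\le\infty$. As $t\to0$, the least dimension of a score within $\varepsilon$ of $\log q_t$ in $L^p$ lies between $c_\varepsilon t^{-\beta_p}$ and $C_\varepsilon t^{-\beta_p}L_p(t)$.*

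**GloVe and SVD:** In the infinite corpus limit, the GloVe weights saturate and its objective becomes ordinary least squares. When the target is $\rho^2$, the optimum is the truncated SVD of the operator $T$ obtained by doubly centering $-\rho^2/2$. Write $s_1\ge s_2\ge\cdots$ for its singular values and $e_j$ for the corresponding eigenfunctions.

**Corollary 8** (Divergence of SVD word vectors). *Let $M$ be twisted, $d\ge2$. The optimal root mean square error in dimension $D$ has order $D^{-3/(2d)}$, and $s_j\asymp j^{-(d+3)/(2d)}$. The word vectors $u(x)=(\sqrt{s_j}\,e_j(x))_{j\le D}$ satisfy*
$$\iint\|u(x)-u(y)\|^2\,d\nu\,d\nu\asymp\begin{cases}\log D&d=3,\\ D^{(d-3)/(2d)}&d\ge4.\end{cases}$$
*The same divergence holds for classical multidimensional scaling, which keeps only positive eigenvalues. On every closed surface, twisted or not, $T$ is trace class.*

**word2vec and metric regression:** The word2vec logits and the log rates fitted by metric regression [1] are scores. Whenever they reproduce $\rho^2$, up to scale and biases, they obey the lower bounds of Theorems 3 and 4.

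## 5 Examples

**Flat tori:** A rectangular torus needs order $\delta^{-2/3}$ coordinates for uniform accuracy. By Theorem 5, an arbitrarily small smooth conformal change raises this to at least order $\delta^{-(d-1)}$.

**Projective spaces:** In $\mathbb{RP}^d$, the cut locus of $x$ is $x^\perp$, whose normal at $y$ is $x$ itself. Thus $\Gamma$ is a local diffeomorphism, and $\mathbb{RP}^d$ is twisted for every $d\ge2$. Corollary 8 recovers the failure of trace class in [8] and extends it to generic metrics on every closed manifold with $d\ge3$.

**Hyperbolic surfaces:** Curvature alone does not imply twist. On a closed orientable hyperbolic surface, $\Sigma$ is locally $\langle (I-\gamma)x,y\rangle=0$ in the hyperboloid model, for a deck transformation $\gamma$. Since $I-\gamma$ has rank two, these curves in $y$ form a one-parameter family. The image of $\Gamma$ then has dimension at most two, so no pair is twisted.

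## 6 Discussion

The exact fixed-dimensional factorization behind the Euclidean results of [1] extends to no closed manifold. For generic metrics, the cost of an approximate factorization is a power of $1/\delta$ whose exponent grows linearly in $d$.

Our bounds concern distances read from inner products and biases. They do not restrict methods that fit only nearby pairs and then compute shortest paths. We leave open whether the factors $L_p$ can be removed, and whether the universal lower bound $\delta^{-2/3}$ also holds for mean square error.

# Supplement

Fix finitely many smooth charts defined on $[-1,2]^d$ such that the images of $Q=[0,1]^d$ cover $M$. In each chart, $\nu$ is comparable to Lebesgue measure.

Call a function $f$ *$K$-semiconcave* if, in every chart, it is $K$-Lipschitz and $K|y|^2-f(y)$ is convex. The functions $\rho^2(x,\cdot)$ have this property with $K$ independent of $x$ [11].

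For such $f$, the distribution $2KI-\nabla^2f$ is a positive semidefinite measure. Integrating its trace against a cutoff and using the Lipschitz bound gives
$$|\nabla^2f|\big([-\tfrac12,\tfrac32]^d\big)\le C.\tag{3}$$

## S1 Upper bounds

We use the discretization method for widths due to Maiorov and Kashin, which Temlyakov also applied to bilinear approximation [12, 13]. Its finite-dimensional input is the following theorem of Kashin, Gluskin and Garnaev [12].

For $1\le k\le N$ and $2\le p\le\infty$, there is a subspace of $\mathbb R^N$ of dimension at most $k$ whose $\ell_p$ distance from every $z$ is at most
$$C_pN^{1/p}k^{-1/2}\|z\|_2\quad(p<\infty),\qquad C\sqrt{\log(eN/k)/k}\;\|z\|_2\quad(p=\infty).\tag{4}$$

**Lemma S1.1** (Semiconcave kernels). *Let $F$ be continuous on $M\times M$, with every $F(x,\cdot)$ $K$-semiconcave. Then $F$ is within $\delta$ in $L^p$ of a kernel of rank at most $C_K\delta^{-\beta_p}L_p(\delta)$.*

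*Proof.* It suffices to find a space of functions on $Q$ of this dimension that approximates every $K$-semiconcave $f$ within $C\delta$. We then partition $M$ among the charts, add the spaces and rescale $\delta$. The coefficients can be chosen piecewise constant in $x$, by uniform continuity of $F$.

Let $\mathcal V_j$ consist of the functions that are affine on each dyadic cube of side $h=2^{-j}$. Its dimension is $N_j=(d+1)2^{jd}$. The orthogonal projection $\Pi_j$ onto it acts cube by cube and is uniformly bounded on $L^1$ and $L^\infty$. On a cube $q$, the Lipschitz bound and two applications of the Poincaré inequality give
$$\|f-\Pi_jf\|_{L^\infty(q)}\le Ch,\qquad \|f-\Pi_jf\|_{L^1(q)}\le Ch^2|\nabla^2f|(q).\tag{5}$$
By (3) and interpolation,
$$\|f-\Pi_jf\|_p\le C2^{-j(1+1/p)}.\tag{6}$$
For $p=2$, taking $2^{-3j/2}\asymp\delta$ finishes the proof.

For $p>2$, choose $J$ with $2^{-J(1+1/p)}\asymp\delta$. It remains to approximate $\Pi_Jf$. The increments $f_j=(\Pi_j-\Pi_{j-1})f\in\mathcal V_j$ satisfy $\|f_j\|_2\le C2^{-3j/2}$.

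Use the same rescaled affine basis on every cube. The $L^p$ norm on $\mathcal V_j$ is then comparable to $N_j^{-1/p}$ times the $\ell_p$ norm of the coefficients. By (4), a subspace of dimension $k_j$, independent of $f$, approximates $f_j$ within
$$C\big(2^{j(d-3)}\ell_j/k_j\big)^{1/2},\tag{7}$$
where $\ell_j=1$ for $p<\infty$ and $\ell_j=\log(eN_j/k_j)$ for $p=\infty$. If $k_j\ge N_j$, we keep all of $\mathcal V_j$ and make no error. We always keep $\mathcal V_0$. Put $\ell=1$ for $p<\infty$ and $\ell=J$ for $p=\infty$, so that $\ell_j\le C\ell$.

**Case $d\ge4$.** Take $k_j=\lceil\ell\,\delta^{-2}2^{J(d-3)}2^{-(J-j)/2}\rceil$. The errors (7) are at most $C\delta\,2^{-(J-j)/4}$ and sum to $C\delta$. The total dimension is at most $C\ell\,\delta^{-2}2^{J(d-3)}\asymp\ell\,\delta^{-\beta_p}$.

**Case $d=3$.** Take $k_j=\lceil\ell J^2\delta^{-2}\rceil$. Each error is at most $C\delta/J$, and the total dimension is at most $C\ell J^3\delta^{-2}$.

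**Case $d\le2$.** Choose $J_0\le J$ with $2^{-3J_0/2}\asymp\delta$ and keep all of $\mathcal V_{J_0}$. For $j=J_0+i\le J$, take $k_j=\lceil2^{J_0d-i/2}\rceil$. Then $\ell_j\le C(1+i)$, so the errors are at most $C\delta\sqrt{1+i}\,2^{-i/4}$ and sum to $C\delta$. The total dimension is at most $C2^{J_0d}+J\le C\delta^{-2d/3}$. □

This proves the upper bounds in Theorems 3 and 4. On a rectangular torus, $\rho^2$ is a sum of $d$ squared circle distances. Applying the one-dimensional case to each gives $D_\infty(\delta)\le C\delta^{-2/3}$.

## S2 Lower bounds

Both arguments use that an operator of rank $r$ has trace norm at most $\sqrt r$ times its Hilbert–Schmidt norm. This is a standard route to approximate rank bounds [14]. For a fixed vector $e$, write
$$\Delta_hf(z)=f(z+he)+f(z-he)-2f(z).$$
Applying $\Delta_h$ in one variable of a kernel does not increase its rank.

**Lemma S2.1** (Every closed manifold). $D_\infty(\delta)\ge c\delta^{-2/3}$.

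*Proof.* Given $x$, let $y$ be a farthest point. At least two minimizing geodesics join them. Otherwise, by the first variation formula, $\rho(x,\cdot)$ would increase along the continuation of the unique one.

Their initial velocities give two distinct supergradients of $\rho^2(\cdot,y)$ at $x$. Work in one chart. For a coordinate vector $e$ and rational $\kappa>0$, consider the pairs $(x,y)\in Q\times M$ admitting two supergradients whose $e$-components differ by at least $\kappa$. This set is compact. The projections of these countably many sets cover $Q$, so one projection $X$ has positive measure. Fix its $e$ and $\kappa$, and a measurable choice $y(x)$ for $x\in X$.

Take differences in the first variable. The two supergradient inequalities give
$$-\Delta_h\rho^2(x,y(x))\ge\kappa h-2Kh^2.$$
For every fixed $y$, we have $|\Delta_h\rho^2|\le Ch$, and (3) gives $\int_Q|\Delta_h\rho^2(x,y)|\,dx\le Ch^2$. Hence $\int_Q|\Delta_h\rho^2(x,y)|^2dx\le Ch^3$.

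Set $h=\delta^{2/3}$ and $N=\lceil1/h\rceil$. Draw $x_1,\dots,x_N$ independently and uniformly from $X$, and let $A_{ij}=-\Delta_h\rho^2(x_i,y(x_j))$. For $i\ne j$, the points $x_i$ and $y(x_j)$ are independent, so
$$\mathbb E\|A\|_F^2\le C(Nh^2+N^2h^3)\le Ch.$$
Fix an outcome with $\|A\|_F^2\le Ch$. It also has $\operatorname{tr}A\ge\kappa/2$.

Given a score $B$ with uniform error $\delta$, form $A'$ from $B$ in the same way. Its entries differ from those of $A$ by at most $4h^{3/2}$. Thus $\operatorname{tr}A'\ge\kappa/4$ and $\|A'\|_F^2\le Ch$, and
$$D+2\ge\frac{(\operatorname{tr}A')^2}{\|A'\|_F^2}\ge\frac ch.\qquad\square$$

For the next lemma we need Hörmander's theorem [15]. If $\Phi(X,Y)$ is real and smooth, and $\det\Phi_{XY}\neq0$ on the support of $\alpha\in C_c^\infty(\mathbb R^N\times\mathbb R^N)$, then the kernel $\alpha e^{i\Phi/h}$ has $L^2$ operator norm at most $Ch^{N/2}$.

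**Lemma S2.2** (One twisted pair). *Let $U\times U'$ be a neighborhood of a twisted pair, and let $2\le p\le\infty$. If $B$ has rank $r$ and $\|B-\rho^2\|_{L^p(U\times U')}\le\delta$, then*
$$r\ge c\,\delta^{-\left(d-1-\frac{d-3}{p+1}\right)},$$
*where $c$ may also depend on the neighborhood.*

*Proof.* Shrink to coordinate neighborhoods on which (1) and (2) hold. Shrinking further, choose $e$ so that $g=e\cdot\phi_y$ lies in $[\frac14,\frac12]$. Let $\Omega$ be a smaller product neighborhood with closure in $U\times U'$. Take $\chi\in C_c^\infty(\Omega)$, nonnegative and equal to one near the twisted pair. All norms below are on $\Omega$.

**The ridge.** Taking differences in $y$, Taylor's formula in (1) gives
$$A:=-\Delta_h\rho^2=2(hg-|\phi|)_++O(h^2).\tag{8}$$
Since $\phi$ can be used as a coordinate, $\|A\|_2\le Ch^{3/2}$. The kernel $A'=-\Delta_hB$ has rank at most $r$, and $\|A'-A\|_p\le C\delta$.

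**The test kernel.** Let $\eta$ be a smooth probability density supported in $[1,\sqrt2]$, and define
$$\omega(z)=\iint e^{i\sigma\tau z}\eta(\sigma)\eta(\tau)\,d\sigma\,d\tau,\qquad W=\chi\,\omega(\phi/h).$$
The function $\omega$ decays rapidly. With $1/p+1/p'=1$, it follows that
$$\|W\|_1\le Ch,\qquad\|W\|_{p'}\le Ch^{1-1/p}.$$
For $|z|\le\frac12$ we have $\operatorname{Re}\omega(z)\ge\cos1>\frac12$. So (8) implies
$$\operatorname{Re}\iint AW\ge\iint\chi\,(hg-|\phi|)_+-Ch^3\ge c_0h^2.\tag{9}$$

To bound the operator norm of $W$, we use the lifting device from the theory of Radon transforms [10]. Consider the phase $\sigma\tau\phi(x,y)$ in the variables $X=(x,\sigma)$ and $Y=(y,\tau)$. Its mixed Hessian has determinant $(\sigma\tau)^d$ times the determinant in (2). Apply Hörmander's theorem with $N=d+1$ and amplitude $\chi\,\eta(\sigma)\eta(\tau)$. Testing on functions that are constant in $\sigma,\tau\in[1,\sqrt2]$ and zero outside gives
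$$\|W\|_{\rm op}\le Ch^{(d+1)/2}.\tag{10}$$

**Comparison.** Choose $h$ by $\delta=c_1h^{1+1/p}$, with $c_1$ small. Hölder's inequality gives $|\iint(A'-A)W|\le c_0h^2/2$. Since $p\ge2$,
$$\|A'\|_2\le Ch^{3/2}+C\delta\le Ch^{1+1/p}.$$
Combining these bounds with (9) and (10),
$$\tfrac12c_0h^2\le\Big|\iint A'W\Big|\le\sqrt r\,\|A'\|_2\|W\|_{\rm op}\le C\sqrt r\,h^{1+1/p+(d+1)/2}.$$
Thus $r\ge ch^{-(d-1+2/p)}$, which is the claim. □

Since $D_p\ge D_2$, applying the lemma at both $p$ and $2$ proves the lower bound in Theorem 4.

## S3 Manifolds without twist

Call a pair *regular* if it has a unique minimizing geodesic and is not conjugate along it. Near such a pair, $\rho^2$ is smooth. Let $Z$ be the set of pairs that are neither regular nor cleave. Both $Z$ and $Z\cup\Sigma$ are closed. We use two published facts.

- For each $x$, the slice $\{y:(x,y)\in Z\}$ has zero $(d-1)$-dimensional Hausdorff measure [16].
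- The derivative of a function of bounded variation gives no mass to such a set [17, Lemma 3.76].

**Lemma S3.1** (Necessity of twist). *If $d\ge2$ and $M$ is not twisted, then $D_2(\delta)=o(\delta^{-2d/3})$.*

*Proof.* Work with $y$ in one chart, and write $f_x=\rho^2(x,\cdot)$. By (3), the measure $\mu(dx,dy)=\nu(dx)\,|\nabla^2f_x|(dy)$ on $M\times Q$ is finite. The two facts, applied to $\nabla f_x$, give $\mu(Z)=0$.

Fix $\varepsilon>0$. Choose an open metric neighborhood $O$ of $Z$ such that the neighborhood of twice the radius has $\mu$-measure at most $\varepsilon$. Let $\mathcal K=(M\times Q)\setminus O$. Finitely many neighborhoods cover this compact set, on each of which $\rho^2$ is smooth or has the form (1). Their smooth ingredients have $C^2$ norms at most $C_\varepsilon$.

Every point of $\Sigma$ is critical for $\Gamma$. By Sard's theorem, the compact set
$$\Lambda=\{(y,\pm\phi_y/|\phi_y|):(x,y)\in\Sigma\cap\mathcal K\}\subset Q\times S^{d-1}$$
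has measure zero.

**The dictionary.** We will choose $\eta\in(0,1)$, then a large power of two $R$, and finally let $h=2^{-j}\to0$. Divide $Q$ into large cubes $q$ of side $H=Rh$, with centers $y_q$. Fix a maximal $\eta/R$-separated subset of $S^{d-1}$.

For each $q$, retain the directions $\theta$ in this subset that are within $\eta/R$ of some $\theta_*$ with $(y,\theta_*)\in\Lambda$ and $y\in q$. Add to $\mathcal V_j$ the functions
$$\mathbf 1_q(y)\,|\theta\cdot(y-y_q)-b|,\qquad b\in\eta h\mathbb Z,\quad|b|\le2\sqrt d\,H.$$

Let $m$ be the measure of the $(\sqrt dH+2\eta/R)$-neighborhood of $\Lambda$. For the retained pairs $(q,\theta)$, the products of $q$ with the cap of radius $\eta/(2R)$ about $\theta$ are disjoint and lie in that neighborhood. The number of added functions is therefore at most
$$CmH^{-d}(R/\eta)^{d-1}\cdot(R/\eta)=Cm\,\eta^{-d}h^{-d}.$$
Because $\Lambda$ is compact and null, this is at most $h^{-d}$ once $R$ is large and $h$ is small. The total dimension is at most $Ch^{-d}$, with $C$ independent of $\varepsilon$.

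**The error.** We approximate $f_x$ separately on each large cube. There are three cases.

*(a) The set $\{x\}\times q$ meets $O$.* Use $\Pi_jf_x$. By (5), the squared error on $q$ is at most $Ch^3|\nabla^2f_x|(q)$. For small $h$, these cases contribute at most $C\varepsilon h^3$ in total.

*(b) It lies in $\mathcal K$ and misses $\Sigma$.* Then $f_x$ is smooth on $q$, and $\Pi_jf_x$ has pointwise error at most $C_\varepsilon h^2$. These cases contribute at most $C_\varepsilon h^4$.

*(c) It lies in $\mathcal K$ and meets $\Sigma$ at $(x,y_*)$.* By (1), on $q$,
$$f_x(y)=\text{affine}-\alpha\,|\theta_*\cdot(y-y_*)|+O(C_\varepsilon H^2),$$
where $0<\alpha\le C_\varepsilon$ and $(y_*,\theta_*)\in\Lambda$. Some dictionary element differs from this absolute value by at most $C\eta h$ on $q$.

The difference is affine on every cube of side $h$ that meets neither of the two hyperplanes, so $\mathcal V_j$ removes it there. The remaining small cubes occupy a fraction at most $C/R$ of $q$. The mean squared error on $q$ is thus at most $C_\varepsilon(\eta^2h^2/R+H^4)$.

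All pairs in case (c) satisfy $|\phi|\le C_\varepsilon H$ in one of the finitely many neighborhoods, so they have total measure at most $C_\varepsilon H$. They contribute at most $C_\varepsilon(\eta^2h^3+H^5)$, with $C_\varepsilon$ independent of $\eta$ and $R$.

Choose $\eta$ so that $C_\varepsilon\eta^2\le\varepsilon$. Summing over charts gives $D_2(C\sqrt\varepsilon\,h^{3/2})\le Ch^{-d}$ for all small dyadic $h$. Hence $\limsup_{\delta\to0}\delta^{2d/3}D_2(\delta)\le C\varepsilon^{d/3}$, and $\varepsilon$ was arbitrary. □

## S4 Genericity of twist

Perturbing curvature while preserving a geodesic is a classical technique [18]. We apply it to two competing geodesics.

*Proof of Theorem 5.* **Openness.** Near a twisted pair, the implicit function theorem continues both nonconjugate geodesics under small smooth changes of the metric. Their lengths vary continuously in $C^2$ as functions of the endpoints. By compactness, every minimizer for nearby endpoints and metrics is one of these two continuations. Since $\phi_y\neq0$, the perturbed $\phi$ has a nearby zero, and (2) persists there.

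**Creating a cleave pair.** For density, it suffices to perturb an arbitrary metric $G$. As in Lemma S2.1, choose $x,y$ joined by distinct unit-speed minimizing geodesics $\gamma_1,\gamma_2$ of length $\ell$. Their interiors are disjoint.

Let $\chi\ge0$ be smooth and positive exactly on $(\ell/3,2\ell/3)$. In Fermi coordinates $(t,z)$ about $\gamma_i$, put $\psi_i=\frac12\chi(t)|z|^2$, cut off in a thin tube that avoids the other geodesic. Let $\psi_0\ge0$ be smooth with zero set exactly $\gamma_1\cup\gamma_2$. For small $\varepsilon>0$ and any $s\ge0$, define
$$G_s=e^{2\psi}G,\qquad\psi=\varepsilon(\psi_0+\psi_1+\psi_2)+s\psi_1.$$
The two geodesics keep their lengths, and every curve leaving their union becomes strictly longer. They are therefore the only minimizers for $G_s$.

Along them, $\psi$ and $d\psi$ vanish. The index form on normal fields $J$ consequently increases by $\int\nabla^2\psi(J,J)\ge\varepsilon\int\chi|J|^2$. The original form is nonnegative on fields vanishing at the endpoints. Its null vectors are Jacobi fields, and a nonzero Jacobi field cannot vanish on an interval. The new form is therefore positive definite, so $(x,y)$ is a cleave pair for every $s\ge0$.

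**The determinant.** Let $v_i$ and $w_i$ be the initial and final velocities of $\gamma_i$. Let $H_i$ be the mixed Hessian of $\rho_i$ at $(x,y)$. In a parallel normal frame, the second variation formula gives
$$H_i(\xi,\zeta)=-\langle\xi^\perp,Y_i(\ell)^{-1}\zeta^\perp\rangle,$$
where $Y_i$ is the matrix Jacobi field with $Y_i(0)=0$ and $Y_i'(0)=I$.

Since $\phi$ is a positive multiple of $\rho_1-\rho_2$, twist means that $H_1-H_2$ is nondegenerate on
$$(v_1-v_2)^\perp\times(w_1-w_2)^\perp.$$
These hyperplanes and $H_2$ do not depend on $s$. The left and right kernels of $H_2$ are $\mathbb Rv_2$ and $\mathbb Rw_2$. They are transverse to the hyperplanes, because $\langle v_2,v_1-v_2\rangle<0$ and $\langle w_2,w_1-w_2\rangle<0$. Thus the restriction of $H_2$ is nondegenerate.

Along $\gamma_1$, the Jacobi equation is
$$Y''+(\mathcal R(t)-s\chi(t)I)Y=0,$$
where $\mathcal R$ is the curvature matrix at $s=0$. Its solution is analytic in $s$, and $Y_1(\ell)$ is invertible for $s\ge0$. So $H_1(s)$ is analytic on $[0,\infty)$.

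**The limit $s\to\infty$.** Let $I_s$ be the index form of $\gamma_1$ for $G_s$. Fix a normal vector $\zeta$. The Jacobi field $J_s$ with endpoint values $0,\zeta$ minimizes
$$I_s(J)=I_0(J)+s\int\chi|J|^2$$
among fields with those values. Comparison with a fixed field supported in the last third gives $I_s(J_s)\le C$.

The form $I_0$ is coercive on $H_0^1$. Hence $J_s$ is bounded in $H^1$ and $\int\chi|J_s|^2\le C/s$. By equicontinuity, $J_s(\ell/3)\to0$. On $[0,\ell/3]$, the Jacobi equation is independent of $s$ and has no conjugate point. Therefore $Y_1(\ell)^{-1}\zeta=J_s'(0)\to0$, which means $H_1(s)\to0$.

The determinant of the restriction of $H_1(s)-H_2$ is thus analytic with a nonzero limit. Its zeros are isolated, so it is nonzero for arbitrarily small $s$. Since $\varepsilon$ can also be arbitrarily small, density follows. □

## S5 Proofs of the corollaries

*Proof of Corollary 6.* In the first case, give each point of $M$ the vectors and biases of a nearest word. Since $\rho^2$ is Lipschitz, the resulting score has uniform error at most $C\delta$.

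In the second case, couple $x\sim\nu$ with a uniform index $I$ so that $\mathbb E\rho(x,x_I)^2\le\delta^2$. Define the vectors and biases at $x$ as the conditional expectations of those at $I$. For an independent copy $(y,J)$, the resulting score is $\mathbb E[B_{IJ}\mid x,y]$. By Jensen's inequality and the Lipschitz bound, its $L^2$ error is at most $C\delta$.

Theorem 4 now gives both claims. □

*Proof of Corollary 7.* Put $F_t=-4t\log q_t$. Fitting $\log q_t$ within $\varepsilon$ is the same as fitting $F_t$ within $4\varepsilon t$.

For the upper bound, Varadhan's formula [19] gives $F_t\to\rho^2$ uniformly, so $F_t$ is bounded for $t\le1$. Hamilton's matrix Harnack estimate on a closed manifold [20] states that, for $t\le1$,
$$\nabla_y^2\log q_t\ge-\Big[\frac1{2t}+C\Big(1+\log\frac{C}{t^{d/2}q_t}\Big)\Big]G.$$
Hence $\nabla_y^2F_t\le CG$. Together with boundedness, Taylor's formula along unit geodesic segments then bounds $\nabla_yF_t$. So $F_t(x,\cdot)$ is $K$-semiconcave uniformly in $x$ and $t$, and Lemma S1.1 applies.

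For the lower bound, Molchanov's asymptotics [19] give
$$q_t(x,y)\asymp t^{-d/2}e^{-\rho(x,y)^2/(4t)}$$
uniformly near a cleave pair. The uniformity comes from Laplace's method in $q_t(x,y)=\int q_{t/2}(x,z)q_{t/2}(z,y)\,dz$, whose two nondegenerate critical midpoints vary smoothly with $(x,y)$. Near a twisted pair we therefore have $F_t=\rho^2+2dt\log t+O(t)$. The constant term is absorbed by a bias, and Lemma S2.2 applies at $p$ and at $2$ with $\delta=(C+4\varepsilon)t$. □

*Proof of Corollary 8.* Double centering is the orthogonal projection that removes the biases. By the Eckart–Young theorem, the least squared error in dimension $D$ is $4E_D$, where $E_D=\sum_{j>D}s_j^2$. Theorem 4 gives $E_D\asymp D^{-3/d}$. For a large fixed integer $k$,
$$Ds_{2D}^2\le E_D,\qquad kDs_D^2\ge E_D-E_{kD}\ge cD^{-3/d}.$$
Thus $s_j\asymp j^{-(d+3)/(2d)}$. The upper bound uses only Theorem 3, so every closed surface has $s_j\le Cj^{-5/4}$, which is summable.

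The $e_j$ are orthonormal with mean zero. The mean squared distance between word vectors is therefore $2\sum_{j\le D}s_j$, which has the stated order.

It remains to show that the positive eigenvalues have the same order. Take small disjoint neighborhoods $U,U'$ of the endpoints of a twisted pair, and compress $-\rho^2/2$ to $L^2(U)\oplus L^2(U')$. By Lemmas S1.1 and S2.2 and the calculation above, the off-diagonal block has singular values $\sigma_j\asymp j^{-(d+3)/(2d)}$. The off-diagonal part of the compression has eigenvalues $\pm\sigma_j$.

The diagonal blocks have smooth kernels, so their singular values decay faster than any power. Weyl's inequality and the min–max principle show that the $j$th positive eigenvalue of $-\rho^2/2$ is at least $cj^{-(d+3)/(2d)}$ for large $j$. Centering is a perturbation of rank at most two and preserves this order. The matching upper bound is $s_j$. □
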